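# On-Grid Direction-of-Arrival Estimation through a Convex $\ell_{2,0}$-Norm Relaxation: Exactness up to the Identifiability Limit of Uniform Linear Arrays, at High SNR or with Many Snapshots

Claude

*Autonomous unpublished manuscript*

***Abstract*—The $\ell_{2,0}$-regularized least-squares criterion of on-grid direction-of-arrival (DOA) estimation has a known exact relaxation based on the group minimax concave penalty. We show that, with $K$ sources and $N$ grid points, this relaxation can keep of the order of $N^K$ spurious local minimizers. We construct a convex relaxation, with a data-independent penalty, that is associated with a semidefinite program of polynomial size. Under a rank condition, a bound on the perturbation of the sample covariance, and for regularization parameters in an explicit interval, its unique minimizer is the global minimizer of the $\ell_{2,0}$ criterion. For on-grid sources in white Gaussian noise, this holds with high probability at high signal-to-noise ratio (SNR), or at any SNR with enough snapshots, in two cases. The first is that of $K<M$ non-coherent sources and an unambiguous array of $M$ sensors. The second is that of sources of rank $r$ and a uniform linear array, up to the identifiability limit $2K<M+r$. We also derive a data-dependent continuous relaxation that is exact for all data and is convex under the same conditions.**

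***Index Terms*—DOA, joint sparsity, exact relaxations, semidefinite programming, spatial smoothing.**

## I. Introduction

Direction-of-arrival (DOA) estimation locates $K$ sources from $L$ snapshots recorded by $M$ sensors [1]. Subspace methods such as MUSIC [2] rely on the rank of the data, and spatial smoothing extends them to coherent sources on a uniform linear array (ULA) [3], [4]. Sparse on-grid methods instead look for a few active directions among $N$ candidates, which leads to an NP-hard $\ell_{2,0}$-regularized problem. When any $M$ steering vectors are independent, all noiseless configurations of $K$ sources of rank $r$ are identifiable if and only if $2K<M+r$ [5]. The convex $\ell_{2,1}$ norm gains nothing from the rank in the worst case [5]. The rank-aware regularizer of [6] is nonconvex and discontinuous.

Exact relaxations keep the global minimizers of the $\ell_{2,0}$ criterion and create no new local ones. Soubies, Chinatto, Larzabal, Romano and Blanc-Féraud [7] proved that the group minimax concave penalty (group-MCP) gives one, extending [8]. Related penalties appear in [9], [10], [11]. For overcomplete dictionaries, these relaxations are nonconvex. The uniqueness results of [12], [13] concern sufficiently sparse critical points. They use restricted isometry or restricted strong convexity constants, which degenerate on fine grids.

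Convex relaxations have been developed in mixed-integer optimization. The Boolean relaxation of [14] and its DOA version [15] need an additional ridge term, and no tightness guarantee is given in [15]. Without a ridge term, Wei, Atamtürk, Gómez and Küçükyavuz [16] describe the convex hull of such problems through a polytope of supports and projectors, which has exponentially many vertices. Convex methods that need no source separation are also known for gridless problems [17], [18], but they do not minimize the on-grid $\ell_{2,0}$ criterion.

*Contributions:* We give a polynomial-size outer approximation of the polytope of [16] and deduce a convex relaxation with a data-independent penalty. Under explicit conditions on the rank, the noise and the regularization parameter, it is exact and removes *every* non-global local minimizer (Theorem 2). For on-grid sources at high SNR or with many snapshots, these conditions cover non-coherent sources on unambiguous arrays and the whole range $2K<M+r$ on a ULA (Corollary 5). Source separation affects only the constants. For non-coherent sources on a ULA, the tolerated perturbation has the optimal order $1/N$, while the group-MCP keeps at least $cN^K$ spurious minimizers on the same data (Proposition 6). Finally, Theorem 4 strengthens [7, Theorem 2] with no additional hypothesis. It gives a data-dependent relaxation that is exact for all data and is convex whenever our Theorem 2 applies.

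*Notations:* We set $\mathbb I_N=\{1,\dots,N\}$. The $n$th row of $X$ is $X_n$, and the support of $X$ indexes its nonzero rows. The matrix $A_\omega$ contains the columns of $A$ indexed by $\omega$, and $\mathbf 1_\omega$ is the indicator vector of $\omega$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\langle X,Z\rangle=\operatorname{Re}\operatorname{tr}(X^{\rm H}Z)$.

## II. Group-Sparse Formulation and the Group-MCP

Let $A=(a_1\cdots a_N)\in\mathbb C^{M\times N}$ contain the candidate steering vectors. Throughout, $N>M$, $\operatorname{rank}A=M$ and $\|a_n\|=1$. Given $Y\in\mathbb C^{M\times L}$ and $\lambda>0$, the criterion is

$$F_0(X)=\tfrac12\|AX-Y\|_{\rm F}^2+\lambda\|X\|_{2,0},\qquad X\in\mathbb C^{N\times L},\tag{1}$$

where $\|X\|_{2,0}$ counts the nonzero rows. Its sets of local and global minimizers are $\mathcal L_0$ and $\mathcal G_0$. The group-MCP relaxation is

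$$\tilde F(X)=\tfrac12\|AX-Y\|_{\rm F}^2+\sum_n\phi_{\gamma_n}(\|X_n\|),\qquad \phi_\gamma(x)=\lambda-\frac1{2\gamma}\Big(\sqrt{2\lambda\gamma}-x\Big)_+^2 .\tag{2}$$

Theorem 2 of [7] and its proof show that, if $0<\gamma_n<1$ for all $n$, the local and global minimizers of $\tilde F$ satisfy

$$\tilde{\mathcal L}\subseteq\mathcal L_0,\qquad\tilde{\mathcal G}=\mathcal G_0,\qquad\min\tilde F=\min F_0.\tag{3}$$

## III. Reduction to Projectors

For $\omega\subseteq\mathbb I_N$, let $V_\omega$ be the range of $A_\omega$, let $P_\omega$ be the orthogonal projector onto $V_\omega$, and let $Q_\omega=I-P_\omega$. We call $\omega$ *independent* if the columns of $A_\omega$ are linearly independent. In that case, $X^\omega$ denotes the least-squares fit of $Y$ supported in $\omega$. We set

$$R=\tfrac12YY^{\rm H},\qquad f(Q,z)=\operatorname{tr}(QR)+\lambda\sum_nz_n .$$

Thus $f(Q_\omega,\mathbf 1_\omega)=\frac12\|Q_\omega Y\|_{\rm F}^2+\lambda|\omega|$ is the penalized form of the classical concentrated likelihood criterion [1]. We now enclose the pairs $(Q_\omega,\mathbf 1_\omega)$ in a tractable convex set.

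**Definition 1.** *A subarray system consists of unit vectors $b_1,\dots,b_N\in\mathbb C^m$ and matrices $J_1,\dots,J_p\in\mathbb C^{m\times M}$ such that $\|J_j\|\le1$ and $J_ja_n\in\mathbb Cb_n$ for all $j,n$. Its smoothing map and the adjoint of that map are*

$$\mathcal J(R)=\frac1p\sum_jJ_jRJ_j^{\rm H},\qquad\mathcal J^*(W)=\frac1p\sum_jJ_j^{\rm H}WJ_j .$$

Every array has the *trivial system* $b_n=a_n$, $p=1$, $J_1=I$. Fix a finite family $\mathfrak S$ of systems that contains the trivial one. Let $\mathcal C$ be the set of pairs $(Q,z)$, with $Q$ Hermitian and $z\in[0,1]^N$, such that

$$0\preceq Q\preceq I,\qquad\operatorname{tr}Q=M-\sum_nz_n,\tag{4}$$

$$\|Qa_n\|^2\le(1-z_n)\,a_n^{\rm H}Qa_n\qquad\forall n\in\mathbb I_N,\tag{5}$$

and such that, for each system in $\mathfrak S$, some Hermitian $W\in\mathbb C^{m\times m}$ satisfies

$$0\preceq W\preceq I-\frac1M\sum_nz_nb_nb_n^{\rm H},\qquad\operatorname{tr}W\ge m-\sum_nz_n,\qquad\mathcal J^*(W)\preceq Q.\tag{6}$$

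Each inequality (5) is a rotated second-order cone constraint. Hence $\mathcal C$ is convex and compact, and

$$\min_{(Q,z)\in\mathcal C}f(Q,z)\tag{7}$$

is a semidefinite program (SDP). Its feasible set depends on neither $Y$ nor $\lambda$.

**Proposition 1.** *For every $Y$, the following hold.*

1) *The value $\min F_0$ is the minimum of $f(Q_\omega,\mathbf 1_\omega)$ over independent sets $\omega$. The global minimizers of $F_0$ are the matrices $X^\omega$ for which $\omega$ attains this minimum, and each has support exactly $\omega$.*
2) *For every independent $\omega$, $(Q_\omega,\mathbf 1_\omega)\in\mathcal C$.*

*Proof.* We have $F_0(X^\omega)\le f(Q_\omega,\mathbf 1_\omega)$, with equality exactly when $X^\omega$ has support $\omega$. Conversely, let $X$ have support $\omega'$, and choose an independent $\omega\subseteq\omega'$ with $V_\omega=V_{\omega'}$. Then $F_0(X)\ge f(Q_\omega,\mathbf 1_\omega)$, with equality only if $\omega'=\omega$ and $X=X^\omega$. This proves 1).

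For 2), conditions (4) and (5) are immediate. Given a system, let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{b_n:n\in\omega\}$, and take $W=I-\Pi$. Since $b_nb_n^{\rm H}\preceq\Pi$ for $n\in\omega$, and $\operatorname{tr}\Pi\le|\omega|\le M$, the first two conditions in (6) hold. The matrix $\mathcal J^*(W)$ lies between $0$ and $I$ and vanishes on $V_\omega$. Hence $\mathcal J^*(W)\preceq Q_\omega$. □

## IV. An Exact Convex Relaxation of $F_0$

For a nonempty independent $\omega$, let

$$\nu_\omega=\min_{n\in\omega}\operatorname{dist}(a_n,V_{\omega\setminus\{n\}})\in(0,1].$$

Fix any $\kappa\ge\max_\omega1/\nu_\omega$. This constant does not appear in (7). Using the standard scalar and matrix perspective functions [16], [19], define

$$H(X,Q,z)=\max\Big\{\sup_{Z\in\mathbb C^{M\times L}}\big[2\langle AX,Z\rangle-\langle Z,(I-Q)Z\rangle\big],\ \max_n\frac{\|X_n\|^2}{\kappa^2z_n}\Big\},\tag{8}$$

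where $0/0=0$ and $x/0=+\infty$ for $x>0$. Our relaxation is

$$\hat F(X)=\tfrac12\|AX-Y\|_{\rm F}^2+\Psi(X),\tag{9}$$

with the data-independent penalty

$$\Psi(X)=\min_{(Q,z)\in\mathcal C}\Big\{\tfrac12H(X,Q,z)+\lambda\sum_nz_n\Big\}-\tfrac12\|AX\|_{\rm F}^2.\tag{10}$$

Let $\hat{\mathcal L}$ and $\hat{\mathcal G}$ be the sets of local and global minimizers of $\hat F$. The proofs of the next theorem and of all later results are in the *Supplementary Material*.

**Theorem 2.** *The function $\hat F$ is convex and continuous for every $Y$. Let $\omega$ be independent with $K=|\omega|\ge1$, and write*

$$R=R_0+sI+E,\tag{11}$$

*where $s\in\mathbb R$ and $R_0\succeq0$ has its range in $V_\omega$. Assume that a system in $\mathfrak S$ satisfies*

$$\operatorname{rank}\mathcal J(R_0)=K,\qquad\mu:=\min_{n\notin\omega}\operatorname{dist}\big(b_n,\operatorname{span}\{b_l:l\in\omega\}\big)>0.\tag{12}$$

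*Let $\rho$ be the smallest nonzero eigenvalue of $\mathcal J(R_0)$, and set*

$$\Gamma=\frac{3\sqrt{KM}}{\mu\,\nu_\omega}\ \text{ for the trivial system},\qquad\Gamma=\frac{3M}{\mu^2\nu_\omega}\ \text{ otherwise}.\tag{13}$$

*If*

$$s+\Gamma\|E\|<\lambda<s+\rho-\Gamma\|E\|,\tag{14}$$

*then $(Q_\omega,\mathbf 1_\omega)$ is the unique solution of (7), and*

$$\hat{\mathcal L}=\hat{\mathcal G}=\mathcal G_0=\{X^\omega\}.\tag{15}$$

**Remark 1.** *The white component $sI$ only shifts the interval (14). The noise may therefore be strong, provided that its contribution to $R$ is close to a multiple of the identity.*

**Remark 2.** *With constraint (4) alone, (7) is solved by an eigenprojector of $R$, as in MUSIC, and this projector moves with $E$. The unperturbed objective then grows only quadratically along rotations of $Q_\omega$, as in the curvature bound of [20]. Constraints (5) and (6) make the growth linear (Lemma 8). This is why the solution remains exactly $(Q_\omega,\mathbf 1_\omega)$ under perturbation.*

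The group-MCP behaves differently, even in the limit case $\gamma_n=1$.

**Proposition 3.** *Assume that the hypotheses of Theorem 2 hold for the trivial system, and let $g=\min\{\lambda-s,\ s+\rho-\lambda\}$. Let $\Phi$ be any penalty such that*

$$\sum_n\phi_1(\|X_n\|)\le\Phi(X)\le\lambda\|X\|_{2,0}\qquad\forall X.\tag{16}$$

*Then $X^{\omega'}$ has support $\omega'$ and is a strict local minimizer of $\frac12\|AX-Y\|_{\rm F}^2+\Phi(X)$ for every independent $\omega'$ such that*

$$\|R_0\|\,\|P_{\omega'}-P_\omega\|^2\le g/2.\tag{17}$$

Condition (16) holds for (2) whenever all $\gamma_n\le1$. By (15), each of these minimizers with $\omega'\ne\omega$ is non-global.

## V. Minimizing the Relaxation

### A. Rounding and Certification

Let $(\hat Q,\hat z)$ solve (7), and set

$$\hat\omega=\{n:\hat z_n>1/2\},\qquad\hat U=\tfrac12\|Q_{\hat\omega}Y\|_{\rm F}^2+\lambda|\hat\omega|.\tag{18}$$

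Proposition 1 gives $f(\hat Q,\hat z)\le\min F_0\le\hat U$ for all data. When the two bounds agree, a least-squares fit on $\hat\omega$ is certified to minimize $F_0$ globally. Under the hypotheses of Theorem 2 they do agree, and this fit is the minimizer of $\hat F$. The procedure needs no initialization, and it does not use $K$ or the decomposition (11).

### B. Ensuring Exactness for Arbitrary Data

Since (1) is NP-hard, we cannot expect (7) to be tight for all data. We can nevertheless use it to confine the nonconvexity to some of the rows, following the principle of safe screening [21]. Given an upper bound $U\in[\min F_0,+\infty]$, define

$$I_b=\{n:\ f(Q,z)>U\ \text{ for all }(Q,z)\in\mathcal C\text{ with }z_n=1-b\},\qquad b\in\{0,1\}.$$

These two sets are determined by $2N$ SDPs. For $0<\gamma_n<1$ and $\tau>\max\{\|Y\|_{\rm F},\max_n\sqrt{2\lambda/\gamma_n}\}$, let

$$\tilde F_U(X)=\tfrac12\|AX-Y\|_{\rm F}^2+\tau\sum_{n\in I_0}\|X_n\|+\lambda|I_1|+\sum_{n\notin I_0\cup I_1}\phi_{\gamma_n}(\|X_n\|).\tag{19}$$

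**Theorem 4.** *For every $Y$, every $\lambda>0$ and every $U\ge\min F_0$, the local and global minimizers of the continuous function $\tilde F_U$ satisfy*

$$\tilde{\mathcal L}_U\subseteq\mathcal L_0\quad\text{and}\quad\tilde{\mathcal G}_U=\mathcal G_0.$$

*If the hypotheses of Theorem 2 hold and $U=\hat U$, then $\tilde F_U$ is convex and $\tilde{\mathcal L}_U=\mathcal G_0$.*

For $U=+\infty$, the sets $I_0$ and $I_1$ are empty, and we recover [7, Theorem 2].

## VI. Application to Sensor Arrays

### A. Description of the Scenarios

Let $Y=A_\omega S+\Xi$. The source matrix $S\in\mathbb C^{K\times L}$ is deterministic, has rank $r\ge1$, and has no zero row. The entries of $\Xi$ are independent circular Gaussian variables of variance $\sigma^2$. We take $R_0=\frac12A_\omega SS^{\rm H}A_\omega^{\rm H}$ and consider two scenarios.

**(A) Arbitrary array, non-coherent sources.** Here $r=K$, the set $\omega$ is independent, and $a_n\notin V_\omega$ for $n\notin\omega$. If the array is unambiguous, meaning that any $M$ steering vectors are independent, this allows every $K<M$. The trivial system suffices.

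**(B) ULA, sources of any rank.** Here $2K<M+r$ and

$$a_n=M^{-1/2}(1,\zeta_n,\dots,\zeta_n^{M-1})^{\rm T},$$

with distinct nodes $\zeta_n=e^{i\pi\sin\theta_n}$. The family $\mathfrak S$ has one system for each $m\in\mathbb I_M$. In it, $b_n=m^{-1/2}(1,\dots,\zeta_n^{m-1})^{\rm T}$, and $J_j$ selects the sensors $j,\dots,j+m-1$, for $1\le j\le p=M-m+1$.

Problem (7) has $N+O(M^2)$ real variables in (A) and $N+O(M^3)$ in (B), whatever the value of $L$.

**Corollary 5.** *In both scenarios, some system in $\mathfrak S$ satisfies (12). Let $\rho$ and $\Gamma$ be its constants. For $t>0$, set*

$$\delta=\sqrt{2M}+t,\qquad\varepsilon=\sigma\delta\big(2\|A_\omega S\|+\sigma\sqrt L+\sigma\delta/2\big).$$

*If $\Gamma\varepsilon<\lambda-\sigma^2L/2<\rho-\Gamma\varepsilon$, then the conclusions of Theorem 2 hold with probability at least $1-3e^{-t^2/2}$.*

*In particular, fix $A$, $\omega$ and $\vartheta\in(0,1)$, and take $\lambda=\sigma^2L/2+\vartheta\rho$.*

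1) *For fixed $S$, the probability of failure tends to zero as $\sigma\to0$.*
2) *For any fixed $\sigma$ and fixed $SS^{\rm H}/L$, it is at most $3e^{-cL}$ for some $c>0$ and all large $L$.*

### B. Discussion

The next result describes what happens when the grid is refined.

**Proposition 6.** *Consider a ULA with $K<M$ fixed distinct source nodes, and a fixed $S$ of rank $K$. Use the trivial system, take $s=0$, and fix $\lambda\in(0,\rho)$. Let the grid consist of $N$ equispaced nodes on the unit circle, including the source nodes. There exist $c_1,c_2,c_3>0$ such that, for all such grids with $N$ large enough, the following hold.*

1) *Equation (15) holds for all $Y$ with $\|R-R_0\|\le c_1/N$.*
2) *For some $Y$ with $\|R-R_0\|\le c_2/N$, no global minimizer of $F_0$ has support $\omega$.*
3) *For all $Y$ as in 1), every relaxation satisfying (16) has at least $c_3N^K$ strict local minimizers that are not global.*

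In this setting, the convex relaxation thus tolerates perturbations of the same order in $N$ as exhaustive minimization of $F_0$. For coherent sources, (13) involves $\mu^{-2}$ in place of $\mu^{-1}$, and we do not claim that this order is optimal.

The configuration simulated in [7] has $M=8$, $K=2$ and correlation $0.99$. It falls under both scenarios, and (B) also allows correlation $1$ or a single snapshot. However, our constants are worst-case bounds, and we do not claim that (14) holds at the SNR values used there. We have not evaluated (7) numerically.

## References

[1] H. Krim and M. Viberg, "Two decades of array signal processing research: the parametric approach," *IEEE Signal Process. Mag.*, vol. 13, no. 4, 1996.

[2] R. Schmidt, "Multiple emitter location and signal parameter estimation," *IEEE Trans. Antennas Propag.*, vol. 34, no. 3, 1986.

[3] T.-J. Shan, M. Wax, and T. Kailath, "On spatial smoothing for direction-of-arrival estimation of coherent signals," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 33, no. 4, 1985.

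[4] Y. Bresler and A. Macovski, "On the number of signals resolvable by a uniform linear array," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 34, no. 6, 1986.

[5] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, no. 2, 2012.

[6] A. Petrosyan, K. Pieper, and H. Tran, "Orthogonally weighted $\ell_{2,1}$ regularization for rank-aware joint sparse recovery: algorithm and analysis," arXiv:2311.12282.

[7] E. Soubies, A. Chinatto, P. Larzabal, J. M. T. Romano, and L. Blanc-Féraud, "Direction-of-arrival estimation through exact continuous $\ell_{2,0}$-norm relaxation," *IEEE Signal Process. Lett.*, vol. 28, 2021.

[8] E. Soubies, L. Blanc-Féraud, and G. Aubert, "A continuous exact $\ell_0$ penalty (CEL0) for least squares regularized problem," *SIAM J. Imaging Sci.*, vol. 8, no. 3, 2015.

[9] M. Carlsson, "On convex envelopes and regularization of non-convex functionals without moving global minima," *J. Optim. Theory Appl.*, vol. 183, no. 1, 2019.

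[10] L. Pan and X. Chen, "Group sparse optimization for images recovery using capped folded concave functions," *SIAM J. Imaging Sci.*, vol. 14, no. 1, 2021.

[11] M. Essafri, L. Calatroni, and E. Soubies, "Exact continuous relaxations of $\ell_0$-regularized criteria with non-quadratic data terms," arXiv:2402.06483.

[12] M. Carlsson, D. Gerosa, and C. Olsson, "An unbiased approach to compressed sensing," *Inverse Problems*, vol. 36, no. 11, 2020.

[13] J. Chirinos-Rodríguez, C. Févotte, and E. Soubies, "Optimization landscape of $\ell_0$-Bregman relaxations," arXiv:2511.12157.

[14] M. Pilanci, M. J. Wainwright, and L. El Ghaoui, "Sparse learning via Boolean relaxations," *Math. Program.*, vol. 151, 2015.

[15] T. Liu, F. Matter, A. Sorg, M. E. Pfetsch, M. Haardt, and M. Pesavento, "Maximum a posteriori direction-of-arrival estimation via mixed-integer semidefinite programming," *IEEE Trans. Signal Process.*, 2026, arXiv:2311.03501.

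[16] L. Wei, A. Atamtürk, A. Gómez, and S. Küçükyavuz, "On the convex hull of convex quadratic optimization problems with indicators," *Math. Program.*, vol. 204, 2024.

[17] D. Cifuentes, "A convex relaxation to compute the nearest structured rank deficient matrix," *SIAM J. Matrix Anal. Appl.*, vol. 42, no. 2, 2021.

[18] Z. Yang et al., "Separation-free spectral super-resolution via convex optimization," *Appl. Comput. Harmon. Anal.*, 2024.

[19] D. Bertsimas, R. Cory-Wright, and J. Pauphilet, "A new perspective on low-rank optimization," arXiv:2105.05947.

[20] V. Q. Vu, J. Cho, J. Lei, and K. Rohe, "Fantope projection and selection: a near-optimal convex relaxation of sparse PCA," in *Adv. Neural Inf. Process. Syst.*, 2013.

[21] A. Atamtürk and A. Gómez, "Safe screening rules for $\ell_0$-regression from perspective relaxations," in *Int. Conf. Mach. Learn.*, 2020.

[22] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

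---

# Supplementary Material

## I. Preliminary Lemmas

For a nonempty independent $\omega$, let $(c_n)_{n\in\omega}$ be the dual basis of $(a_n)_{n\in\omega}$ in $V_\omega$. That is, $c_n\in V_\omega$, $c_n^{\rm H}a_n=1$, and $c_n^{\rm H}a_l=0$ for $l\in\omega\setminus\{n\}$. Then

$$P_\omega=\sum_{n\in\omega}a_nc_n^{\rm H},\qquad1\le\|c_n\|=\frac1{\operatorname{dist}(a_n,V_{\omega\setminus\{n\}})}\le\frac1{\nu_\omega}.\tag{20}$$

**Lemma 7.** *The minimum in (10) is attained and finite, and $\hat F$ is convex and continuous. Moreover:*

1) *If $X$ has independent support, then $\hat F(X)\le F_0(X)$.*
2) *If $(Q,z)$ attains the minimum in (10), then*

$$\hat F(X)\ge f(Q,z)\quad\text{and}\quad\hat F(X)\ge\tfrac12\|AX-Y\|_{\rm F}^2+\lambda\sum_nz_n.$$

*Proof.* The function $H$ is jointly convex and lower semicontinuous, and $\mathcal C$ is compact. The minimum is therefore attained.

Every $a_n$ belongs to a basis of $\mathbb C^M$ made of columns of $A$. Averaging the pairs $(Q_\omega,\mathbf 1_\omega)$ over these bases gives a point $(0,\bar z)\in\mathcal C$ with all $\bar z_n>0$. At this point, $H$ is finite for every $X$. Since

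$$\hat F(X)=\tfrac12\|Y\|_{\rm F}^2-\langle AX,Y\rangle+\min_{(Q,z)\in\mathcal C}\Big\{\tfrac12H(X,Q,z)+\lambda\sum_nz_n\Big\},\tag{21}$$

the function $\hat F$ is finite and convex, hence continuous.

For 1), let $\omega$ be the support of $X$, and use the pair $(Q_\omega,\mathbf 1_\omega)$. The supremum in (8) equals $\|AX\|_{\rm F}^2$. For $n\in\omega$, (20) gives $\|X_n\|=\|c_n^{\rm H}AX\|\le\kappa\|AX\|_{\rm F}$. Thus $H=\|AX\|_{\rm F}^2$ and $\Psi(X)\le\lambda|\omega|$.

For 2), take first $Z=Y$ and then $Z=AX$ in (8), and substitute in (21). The second choice uses $Q\succeq0$. □

**Lemma 8.** *Let $\omega$ be independent with $K=|\omega|\ge1$. Consider a system in $\mathfrak S$ for which $\mu>0$ and $\operatorname{span}\{b_n:n\in\omega\}$ has dimension $K$. Let $\Pi$ be the orthogonal projector onto this span. Given $(Q,z)\in\mathcal C$ and a matrix $W$ as in (6), define the nonnegative numbers*

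$$u=\operatorname{tr}(\Pi W),\qquad v=\operatorname{tr}\big((I-\Pi)(I-W)\big),\qquad w=\operatorname{tr}W-m+\sum_nz_n .$$

*Then, with $\Gamma$ as in (13),*

$$\sum_nz_n-K=v+w-u,\tag{22}$$

$$\|Q-Q_\omega\|_*\le\Gamma(u+v).\tag{23}$$

*If $u=v=0$, then $(Q,z)=(Q_\omega,\mathbf 1_\omega)$.*

*Proof.* Equation (22) follows from $\operatorname{tr}W=u+(m-K)-v$. Write $\nu=\nu_\omega$ and $P=P_\omega$, and note that $\mu,\nu\le1$.

*Step 1: the variables $z_n$.* Let $y=\sum_{n\notin\omega}z_n$ and $d=\sum_{n\in\omega}(1-z_n)$. By (6), $I-W\succeq\frac1M\sum_nz_nb_nb_n^{\rm H}$. Taking the trace against $I-\Pi$ gives $v\ge\mu^2y/M$. With (22), we obtain

$$y\le\frac{M}{\mu^2}v,\qquad d=u+y-v-w\le u+y\le\frac M{\mu^2}(u+v).\tag{24}$$

*Step 2: decomposition of $Q-Q_\omega$.* By (20),

$$\eta:=\|QP\|_*\le\frac1\nu\sum_{n\in\omega}\|Qa_n\|.\tag{25}$$

We use the identity

$$Q-Q_\omega=QP+PQQ_\omega-Q_\omega(I-Q)Q_\omega .$$

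Each of the first two terms has nuclear norm at most $\eta$. The matrix $Q_\omega(I-Q)Q_\omega$ is positive semidefinite. Denoting its trace by $\chi$, we get

$$\|Q-Q_\omega\|_*\le2\eta+\chi.\tag{26}$$

*Step 3: an arbitrary system.* By (4) and (22),

$$\chi=\sum_nz_n-K+\operatorname{tr}(QP)\le v+w+\eta.$$

Since $a_n^{\rm H}Qa_n\le\|Qa_n\|$, constraint (5) implies $\|Qa_n\|\le1-z_n$. Hence $\eta\le d/\nu$. From (24) and (26),

$$\|Q-Q_\omega\|_*\le\frac3\nu(u+y-v-w)+v+w\le\frac3\nu(u+y)\le\frac{3M}{\mu^2\nu}(u+v).$$

*Step 4: the trivial system.* Here $\Pi=P$. Conditions (4) and (6) give $W\preceq Q$ and $\operatorname{tr}W\ge\operatorname{tr}Q$, so that $W=Q$. Consequently $u=\operatorname{tr}(PQ)$ and $\chi=v$.

Since $\sum_{n\in\omega}a_na_n^{\rm H}\preceq KP$, we have $\sum_{n\in\omega}a_n^{\rm H}Qa_n\le Ku$. Apply (5) and the Cauchy–Schwarz inequality in (25), and then use (24):

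$$\eta\le\frac1\nu\sum_{n\in\omega}\sqrt{(1-z_n)\,a_n^{\rm H}Qa_n}\le\frac{\sqrt{dKu}}\nu\le\frac{\sqrt{KM}}{\mu\nu}(u+v).$$

The number $\chi=v$ obeys the same bound. Thus (26) gives (23).

Finally, if $u=v=0$, then (24) gives $y=d=0$ and (23) gives $Q=Q_\omega$. □

## II. Proof of Theorem 2

Convexity and continuity were shown in Lemma 7. Let $f^\star=f(Q_\omega,\mathbf 1_\omega)$.

1) *The SDP has a unique solution.* The range of $\mathcal J(R_0)$ lies in $\operatorname{span}\{b_n:n\in\omega\}$. By (12), the two spaces are equal and have dimension $K$. Hence Lemma 8 applies, and $\mathcal J(R_0)\succeq\rho\Pi$. For $(Q,z)\in\mathcal C$, condition (6) gives

$$\operatorname{tr}(QR_0)\ge\operatorname{tr}\big(\mathcal J^*(W)R_0\big)=\operatorname{tr}\big(W\mathcal J(R_0)\big)\ge\rho u.$$

Moreover, $Q_\omega R_0=0$ and $\operatorname{tr}(Q-Q_\omega)=K-\sum_nz_n$. Using (11), (22) and (23), we find

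$$\begin{aligned}f(Q,z)-f^\star&=\operatorname{tr}(QR_0)+(\lambda-s)\Big(\sum_nz_n-K\Big)+\operatorname{tr}\big((Q-Q_\omega)E\big)\\&\ge\rho u+(\lambda-s)(v+w-u)-\Gamma\|E\|(u+v)\\&=\big(s+\rho-\lambda-\Gamma\|E\|\big)u+\big(\lambda-s-\Gamma\|E\|\big)v+(\lambda-s)w.\end{aligned}$$

All three coefficients are positive by (14). Therefore $f(Q,z)\le f^\star$ forces $u=v=0$, and Lemma 8 gives $(Q,z)=(Q_\omega,\mathbf 1_\omega)$.

2) *$\mathcal G_0=\{X^\omega\}$.* This follows from 1) and Proposition 1, which also give $F_0(X^\omega)=f^\star$.

3) *$\hat{\mathcal L}=\hat{\mathcal G}=\{X^\omega\}$.* By Lemma 7, $\hat F(X^\omega)\le f^\star$. Suppose that $\hat F(X)\le f^\star$, and let $(Q,z)$ attain the minimum in (10). Lemma 7 gives $f(Q,z)\le f^\star$, so $(Q,z)=(Q_\omega,\mathbf 1_\omega)$. Since $H(X,Q,z)$ is finite, $X$ is supported in $\omega$. The last inequality of Lemma 7 now yields $\|AX-Y\|_{\rm F}\le\|Q_\omega Y\|_{\rm F}$, whence $X=X^\omega$. Thus $\hat{\mathcal G}=\{X^\omega\}$, and $\hat{\mathcal L}=\hat{\mathcal G}$ by convexity. □

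## III. Proof of Proposition 3

Let $\theta=\|P_{\omega'}-P_\omega\|$. Since $\Gamma\ge3$, (14) gives $\|E\|<g/3$. We also have $\rho P_\omega\preceq R_0\preceq\|R_0\|P_\omega$.

A unit vector $x\perp V_{\omega'}$ satisfies $\|P_\omega x\|\le\theta$. By (17),

$$x^{\rm H}Rx\le s+g/2+g/3<\lambda.$$

A unit vector $x\in V_{\omega'}$ satisfies $\|P_\omega x\|^2\ge1-\theta^2$. By (17) again,

$$x^{\rm H}Rx\ge s+\rho-g/2-g/3>\lambda.$$

Let $(c_n)$ be the dual basis for $\omega'$. Since $X^{\omega'}_n=c_n^{\rm H}Y$ and $\|c_n\|\ge1$, these two inequalities imply

$$\|a_n^{\rm H}Q_{\omega'}Y\|<\sqrt{2\lambda}\quad(n\notin\omega'),\qquad\|X^{\omega'}_n\|>\sqrt{2\lambda}\quad(n\in\omega').$$

Let $F_1$ be the function (2) with all $\gamma_n=1$. For small $D$,

$$F_1(X^{\omega'}+D)-F_1(X^{\omega'})\ge\tfrac12\|AD\|_{\rm F}^2+\sum_{n\notin\omega'}\Big(\sqrt{2\lambda}-\|a_n^{\rm H}Q_{\omega'}Y\|-\tfrac12\|D_n\|\Big)\|D_n\|.$$

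The right-hand side is positive for small $D\ne0$, because $\omega'$ is independent. The two bounds in (16) coincide at $X^{\omega'}$. Strict local minimality therefore passes from $F_1$ to the function with penalty $\Phi$. □

## IV. Proof of Theorem 4

1) *$\tilde{\mathcal G}_U=\mathcal G_0$.* Let $X\in\mathcal G_0$ have support $\omega$. By Proposition 1, $(Q_\omega,\mathbf 1_\omega)\in\mathcal C$ and $f(Q_\omega,\mathbf 1_\omega)\le U$. Hence $I_1\subseteq\omega$ and $I_0\cap\omega=\emptyset$. In particular, $I_0$ and $I_1$ are disjoint, and $\tilde F_U(X)\le F_0(X)$.

Since $\phi_{\gamma_n}(x)\le\min\{\lambda,\tau x\}$, we have $\tilde F_U\ge\tilde F$ everywhere. By (3), it follows that $\min\tilde F_U=\min F_0$ and

$$\mathcal G_0\subseteq\tilde{\mathcal G}_U\subseteq\tilde{\mathcal G}=\mathcal G_0.$$

2) *$\tilde{\mathcal L}_U\subseteq\mathcal L_0$.* Let $X\in\tilde{\mathcal L}_U$. Replacing $X$ by $tX$ with $0<t<1$ does not increase the penalty, so $\langle AX-Y,AX\rangle\le0$. Therefore

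$$\|AX-Y\|_{\rm F}^2\le-\langle AX-Y,Y\rangle,\qquad\text{and so}\qquad\|AX-Y\|_{\rm F}\le\|Y\|_{\rm F}<\tau.$$

Shrinking a nonzero row indexed by $I_0$ would then strictly decrease $\tilde F_U$. All these rows are thus zero.

For $n\notin I_0\cup I_1$, we use the concavity argument of [7, Lemma 4]. Fix the other rows and the direction of $X_n$. As a function of $\|X_n\|$, the objective has second derivative $1-1/\gamma_n<0$ on $(0,\sqrt{2\lambda\gamma_n})$. Hence $\|X_n\|$ lies outside this interval.

The penalty consequently has zero gradient with respect to every nonzero row of $X$. This gives $a_n^{\rm H}(AX-Y)=0$ on the support, so $X$ is a least-squares fit on its support. A nearby matrix either has the same support and no smaller residual, or has a larger support and pays at least $\lambda$ more in penalty. By continuity of the data term, $X\in\mathcal L_0$.

3) *Convexity.* Under the hypotheses of Theorem 2, $\hat\omega=\omega$ and $\hat U=f^\star$. Uniqueness in (7) gives $I_1=\omega$ and $I_0=\mathbb I_N\setminus\omega$. The last sum in (19) is empty, so $\tilde F_U$ is convex and its local minimizers are global. □

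## V. Proof of Corollary 5

1) *Condition (12).* In (A), the trivial system satisfies (12) by assumption.

In (B), we use the classical rank count for spatial smoothing [3], [4]. Since $r\le K$, we have $K<M$, so $\omega$ is independent. Take $m=K+1$ and $p=M-K$. With $D=\operatorname{diag}(\zeta_n)_{n\in\omega}$ and $B_\omega=(b_n)_{n\in\omega}$,

$$\mathcal J(R_0)=\frac m{2Mp}B_\omega T_pT_p^{\rm H}B_\omega^{\rm H},\qquad T_j=(S,\ DS,\ \dots,\ D^{j-1}S).$$

Any $K+1$ of the Vandermonde vectors $b_n$ are independent. Hence $\mu>0$ and $\operatorname{rank}\mathcal J(R_0)=\operatorname{rank}T_p$.

Suppose that $\operatorname{rank}T_{j+1}=\operatorname{rank}T_j$. Then the range of $T_j$ is invariant under $D$. It is also invariant under each coordinate projector, since these projectors are polynomials in $D$. As $S$ has no zero row, this range is $\mathbb C^K$. The rank therefore increases at each step until it reaches $K$, and

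$$\operatorname{rank}T_p\ge\min\{K,\ r+M-K-1\}=K.$$

2) *The perturbation.* Let $Y_0=A_\omega S$ and $s=\sigma^2L/2$. Then

$$\|E\|\le\|\Xi Y_0^{\rm H}\|+\tfrac12\|\Xi\Xi^{\rm H}-\sigma^2LI\|.\tag{27}$$

We use [22, Theorem II.13]. For a real standard Gaussian matrix with dimensions $n_1\ge n_2$, each of the events

$$s_{\max}>\sqrt{n_1}+\sqrt{n_2}+t,\qquad s_{\min}<\sqrt{n_1}-\sqrt{n_2}-t$$

has probability at most $e^{-t^2/2}$, where $s_{\max}$ and $s_{\min}$ are its extreme singular values.

Write $\Xi=\sigma CG$, where $C=(I,\ iI)/\sqrt2$ and $G\in\mathbb R^{2M\times L}$ is standard Gaussian. Since $CC^{\rm H}=I$, with probability at least $1-2e^{-t^2/2}$,

$$\|\Xi\Xi^{\rm H}-\sigma^2LI\|\le\sigma^2\|GG^{\rm T}-LI\|\le\sigma^2(2\delta\sqrt L+\delta^2).$$

When $\delta\ge\sqrt L$, the required lower bound on $GG^{\rm T}$ follows simply from $GG^{\rm T}\succeq0$.

Next, let $V\in\mathbb C^{L\times r}$ have orthonormal columns with $Y_0=Y_0VV^{\rm H}$. The entries of $\Xi V$ are again independent circular Gaussian variables of variance $\sigma^2$, and $r\le M$. The same representation shows that, with probability at least $1-e^{-t^2/2}$,

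$$\|\Xi Y_0^{\rm H}\|\le\sigma\big(\sqrt{2M}+\sqrt r+t\big)\|Y_0\|\le2\sigma\delta\|Y_0\|.$$

On the intersection of these events, (27) gives $\|E\|\le\varepsilon$, and (14) holds.

3) *The two limits.* For fixed $S$, take $t=\sigma^{-1/2}$. Then $\varepsilon\to0$ and $t\to\infty$ as $\sigma\to0$.

For fixed $\sigma$ and $SS^{\rm H}/L$, the numbers $\Gamma$, $\rho/L$ and $h=\|Y_0\|/\sqrt L$ are constant. Taking $t=c_0\sqrt L$ gives

$$\varepsilon/L\longrightarrow\sigma c_0\,(2h+\sigma+\sigma c_0/2).$$

For small $c_0>0$, this limit is below $\min\{\vartheta,1-\vartheta\}\,\rho/(L\Gamma)$. The claim follows with $c=c_0^2/2$. □

## VI. Proof of Proposition 6

The quantities $R_0$, $\rho$, $\nu_\omega$ and $g=\min\{\lambda,\rho-\lambda\}$ do not depend on $N$.

1) Let $q(\zeta)=\prod_{l\in\omega}(\zeta-\zeta_l)=\sum_{k=0}^Kq_k\zeta^k$. The linear form $x\mapsto\sum_kq_kx_{k+1}$ on $\mathbb C^M$ vanishes on $V_\omega$ and has norm at most $2^K$. Its value at $a_n$ is $q(\zeta_n)/\sqrt M$.

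Let $\Delta$ be the smallest distance between two source nodes, with $\Delta=2$ if $K=1$. For $n\notin\omega$, the source node nearest to $\zeta_n$ is at distance at least $2\sin(\pi/N)\ge4/N$. All the others are at distance at least $\Delta/2$. Hence

$$\mu\ge\frac{4(\Delta/2)^{K-1}}{2^K\sqrt M\,N}.$$

Thus $\Gamma=O(N)$, and (14) holds when $\|E\|\le c_1/N$ with $c_1$ small enough.

2) Obtain $\omega'$ from $\omega$ by moving one source to an adjacent grid node, and take $Y=A_{\omega'}S$. Then $\|R-R_0\|=O(1/N)$. For large $N$, the $K$th largest eigenvalue of $R$ exceeds $\lambda$. Theorem 2, applied to $\omega'$ with zero perturbation, gives $\mathcal G_0=\{X^{\omega'}\}$. This minimizer has support $\omega'\ne\omega$.

3) The projector onto the span of $K$ steering vectors depends continuously on their nodes, as long as these are distinct. We can therefore fix disjoint arcs around the source nodes, independently of $N$, such that (17) holds for every choice of one node in each arc. For some $c'>0$ and all large $N$, each arc contains at least $c'N$ grid nodes.

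Proposition 3 then gives at least $(c'N)^K$ distinct strict local minimizers, one of which is $X^\omega$. The relaxation equals $F_0$ at each of them. By (15), all of them except $X^\omega$ have a value above $F_0(X^\omega)$, and so are not global. □
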